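# On the limits of symmetry-enforced estimation of the diagonal of a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a Gaussian graphical model on a connected graph $G$ with $p$ nodes. Balmand and Dalalyan showed that, if all nodewise regression coefficients are known, the symmetry of the precision matrix allows the conditional variances to be estimated with relative quadratic risk $2/(np)$. In this paper, we determine how much of this gain survives when the graph and the ratios of the conditional variances are known, but the partial correlations are not. The minimax risk is $(2+o(1))/(n\,p_*(G))$, uniformly over graphs whose maximal degree $d$ satisfies $d^2(d+\log p)=o(n)$, with no assumption on the eigenvalues. The effective dimension $p_*(G)$ is given by a variational formula and lies between the Lovász number and the minimum semidefinite rank of $G$. On perfect graphs it equals the independence number, and $d=o(n)$ suffices. We give graphs on which, as $n\to\infty$, every estimator built from the least-squares residual variances misses the minimax risk by a factor of order at least $\log p$. Finally, if the nodes can be partitioned into cliques of size at least $n+\sqrt{2n}+1$, no estimator has a smaller maximal risk than the constant zero.

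## 1 Introduction

A sparse precision matrix $\Omega=(\omega_{ab})$ is commonly estimated by regressing each variable on the others. This gives estimates of the coefficients $B_{ab}=\omega_{ab}/\omega_{bb}$ and leaves the conditional variances $\phi_a=1/\omega_{aa}$ to be estimated. The residual variance of the $a$-th regression has a relative quadratic risk of about $2/n$. Balmand and Dalalyan (2015) observed that symmetry forces $\phi_b/\phi_a=B_{ab}/B_{ba}$ along every edge. On a connected graph, a known matrix $B$ thus leaves a single unknown scale. Their symmetry-enforced maximum likelihood (SML) estimator recovers it with risk $2/(np)$. In their experiments this advantage disappeared once $B$ was estimated, and they asked whether a more accurate estimator of $B$ could restore it.

A known $B$ supplies two things. The quotients $B_{ab}/B_{ba}$ give the ratios of the conditional variances, which SML propagates along paths. The products $B_{ab}B_{ba}$, together with the signs, give the partial correlations. We grant the statistician the graph and the exact ratios, and withhold the partial correlations. Lower bounds in this setting apply to every method of selecting the graph, choosing paths or penalizing asymmetry, since these steps are taken to be error-free.

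Our main result, Proposition 4, is that $p$ must then be replaced by a graph parameter $p_*(G)$. The minimax relative risk satisfies

$$
\mathcal R_n(G)=\frac{2+o(1)}{n\,p_*(G)}\qquad\text{whenever } d^2(d+\log p)=o(n).
$$

It is attained by an unbiased estimator that uses inner products of residuals at non-adjacent nodes. We also show that, for every $n>d$,

$$
\frac{2}{n\,\mathrm{msr}(G)+2}\le \mathcal R_n(G)\le\frac{2}{(n-d)\,\vartheta(G)+2},
$$

where $\vartheta$ is the Lovász number and $\mathrm{msr}$ is the minimum semidefinite rank. Two examples complete the picture. In the first, the residual variances cannot attain the minimax order, however they are combined. In the second, the degree slightly exceeds $n$ and the worst-case gain over the constant zero vanishes, however large $p$ is.

Earlier optimality results concern individual entries. Ren et al. (2015) and Janková and van de Geer (2017) estimate them at the rate $n^{-1/2}$ under sparsity and eigenvalue conditions, so their risk bounds do not improve with $p$. For a fixed graph, the Fisher information is classical (Roverato and Whittaker, 1996), and equal diagonal entries define a vertex-coloured model in the sense of Højsgaard and Lauritzen (2008). Restricting attention to an independent set of nodes is the coding method of Besag (1974), and Janson (2004) used fractional colourings to control sums with a dependency graph. We know of no earlier determination of the minimax risk studied here. The facts about orthonormal representations that we borrow are credited where they are used.

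## 2 Notation and preliminaries

### 2.1 Notation

Let $G$ be a graph on $[p]$ with at least one edge. We write $N(a)$ for the neighbours of $a$, $N[a]=N(a)\cup\{a\}$, $d_a=|N(a)|$ and $d=\max_a d_a$. The word *non-adjacent* always refers to distinct nodes. The data matrix $X$ has size $n\times p$, its columns are $X_a$, and $X_J$ collects the columns indexed by $J$. The entrywise product is $\circ$. The letters $c,C$ denote positive absolute constants.

For $S\succeq0$ and symmetric $A$, put $\|A\|_S^2=\operatorname{tr}(ASAS)$. If $0\preceq S\preceq S'$, then $\operatorname{tr}(ASAS)\le\operatorname{tr}(ASAS')\le\operatorname{tr}(AS'AS')$, so that

$$
\|A\|_S\le\|A\|_{S'}. \tag{1}
$$

The Frobenius norm $\|A\|_F$ corresponds to $S=I$.

We use the following sets of symmetric $p\times p$ matrices:

- $\mathcal H_G$ consists of those with unit diagonal that vanish at non-adjacent pairs.
- $\mathcal E_G$ and $\bar{\mathcal E}_G$ are the positive definite and positive semidefinite members of $\mathcal H_G$.
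- $\mathcal A_G$ consists of those with trace one that vanish at adjacent pairs.

Note that $\operatorname{tr}(AH)=1$ for all $A\in\mathcal A_G$ and $H\in\mathcal H_G$.

The members of $\bar{\mathcal E}_G$ are the Gram matrices of the *orthonormal representations* of $G$, that is, of families of unit vectors $(u_a)$ that are orthogonal at non-adjacent pairs. Their smallest rank is $\mathrm{msr}(G)$. The Lovász number $\vartheta(G)$ is the minimum of $\max_a\langle v,u_a\rangle^{-2}$ over such families and unit vectors $v$. Let $\alpha(G)$ be the independence number and $\bar\chi(G)$ the least number of cliques covering the nodes. Lovász (1979) proved that

$$
\alpha(G)\le\vartheta(G)\le \mathrm{msr}(G)\le\bar\chi(G).
$$

All four numbers coincide when $G$ is perfect.

### 2.2 Preliminaries

The rows of $X$ are i.i.d. $\mathcal N_p(0,\Omega^{-1})$. Since the ratios of the $\phi_a$ are known, we rescale the columns so that all $\phi_a$ equal a common unknown $\theta>0$. Relative errors are unchanged. The model becomes $\Omega=\theta^{-1}R$ with $R\in\mathcal E_G$ unknown, and we study

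$$
\mathcal R_n(G)=\inf_{\hat\theta}\ \sup_{\theta>0,\ R\in\mathcal E_G}\mathbf E\big(\hat\theta/\theta-1\big)^2 .
$$

By Fatou's lemma, the supremum is unchanged if $R$ is required to be nonzero on every edge. When $R$ is known, SML is $\operatorname{tr}(XRX^\top)/(np)$.

The marginal variances are unknown. Balmand and Dalalyan normalize them to one, but SML does not use this information. Knowing them together with $B$ would determine every $\phi_a$ without any data.

Our estimators are scale equivariant, so we analyze them at $\theta=1$. The columns $\xi_a$ of $\Xi=XR$ are then the regression errors. The rows of $\Xi$ are $\mathcal N_p(0,R)$, and their cross-covariance with the rows of $X$ is the identity. Hence:

$$
\xi_a\text{ is a function of }X_{N[a]},\qquad (\xi_a)_{a\in J}\text{ is independent of }X_{J^c}\text{ for every }J. \tag{2}
$$

For $n>d$, let $P_a$ be the orthogonal projector onto the span of the columns of $X_{N(a)}$. The least-squares residuals and residual variances are

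$$
\hat e_a=(I-P_a)X_a=(I-P_a)\xi_a,\qquad \hat\phi_a=\|\hat e_a\|^2/(n-d_a).
$$

## 3 The minimax risk

### 3.1 The effective dimension

We define

$$
p_*(G)=\inf_{R\in\mathcal E_G,\ H\in\mathcal H_G}\ \operatorname{tr}\big(R^{-1}HR^{-1}H\big).
$$

Along the path $\Omega=R+tH$, the diagonal equals $1+t$, and the Fisher information of one observation at $t=0$ is half of this trace. SML corresponds to the single direction $H=R$, for which the trace is $p$.

**Proposition 1.** *For every graph $G$:*

1. $1/p_*(G)=\sup_{R\in\mathcal E_G}\min_{A\in\mathcal A_G}\|A\|_R^2$.
2. $\vartheta(G)\le p_*(G)\le\mathrm{msr}(G)$.
3. $p_*(G)\ge\frac17\log\bar\chi(G)$.
4. $p_*(G)=\alpha(G)$ *if and only if* $\mathrm{msr}(G)=\alpha(G)$.

*Proof.* For the first claim, fix $R\in\mathcal E_G$. The Cauchy–Schwarz inequality gives $1=\operatorname{tr}(AH)\le\|A\|_R\|H\|_{R^{-1}}$. Let $A$ minimize $\|A\|_R$ over $\mathcal A_G$. Then $RAR$ is orthogonal to every traceless symmetric matrix vanishing on the edges. It therefore vanishes at non-adjacent pairs and has a constant diagonal, equal to $\operatorname{tr}(ARAR)=\|A\|_R^2$. Thus $H=RAR/\|A\|_R^2$ belongs to $\mathcal H_G$ and achieves equality.

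For the second claim, let $(u_a)$ be an orthonormal representation and $z$ the point of smallest norm in its convex hull. We have $\langle z,u_a\rangle\ge\|z\|^2$ for every $a$. If $z\ne0$, the choice $v=z/\|z\|$ shows that $\|z\|^2\le1/\vartheta(G)$. Now $w^\top Rw$ is convex in the probability vector $w$ and linear in $R$, which ranges over the compact convex set $\bar{\mathcal E}_G$. The minimax theorem provides a probability vector $w^*$ such that

$$
w^{*\top}Rw^*\le 1/\vartheta(G)\qquad\text{for all }R\in\bar{\mathcal E}_G. \tag{3}
$$

Since $R\circ R\in\bar{\mathcal E}_G$, the matrix $A=\operatorname{diag}(w^*)$ satisfies $\|A\|_R^2=w^{*\top}(R\circ R)w^*\le1/\vartheta(G)$. This proves $p_*\ge\vartheta$. For the upper bound, take $H\in\bar{\mathcal E}_G$ of rank $\mathrm{msr}(G)$ and $R=(1-\gamma)H+\gamma I$. Then $\|H\|_{R^{-1}}^2\le\mathrm{msr}(G)/(1-\gamma)^2$, and we let $\gamma\to0$.

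For the last two claims, fix $R$ and $H$. Let $u_a$ be the columns of $R^{1/2}$ and put $M=R^{-1/2}HR^{-1/2}$. Then $u_a^\top Mu_b=H_{ab}$ and $\|M\|_F=\|H\|_{R^{-1}}$.

Let $M_>$ be the spectral part of $M$ with eigenvalues $\lambda_i>1/2$, so that $M\preceq M_>+I/2$. For non-adjacent $a,b$, the vector $z=u_a-u_b$ satisfies $\|z\|^2=z^\top Mz=2$. Hence $z^\top M_>z\ge1$. The points $M_>^{1/2}u_a$ thus lie in an ellipsoid $K$ with semi-axes $\sqrt{\lambda_i}$, and non-adjacent nodes are at distance at least one.

Take a maximal $1/3$-separated subset of $K$. The balls of radius $1/3$ around its points cover $K$, and the nodes in each ball form a clique. The balls of radius $1/6$ have disjoint interiors and lie in $(1+\sqrt2/6)K$. Comparing volumes gives

$$
\bar\chi(G)\le\prod_i(6+\sqrt2)\sqrt{\lambda_i}\le\prod_i e^{7\lambda_i^2}\le e^{7\|M\|_F^2},
$$

which proves the third claim.

Finally, let $\Pi$ project onto the span of the $u_a$ over a maximum independent set. Then $\Pi M\Pi=\Pi$, so $\|M-\Pi\|_F^2=\|M\|_F^2-\alpha(G)$. If $p_*=\alpha$, this tends to zero along a minimizing sequence. Any limit point of the matrices $(u_a^\top\Pi u_b)$ then belongs to $\bar{\mathcal E}_G$ and has rank at most $\alpha(G)$. The converse follows from the second claim. ∎

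### 3.2 Pooled residual variance estimator

The two bounds on $p_*$ have finite-sample counterparts.

**Proposition 2.** *For every graph and every $n\ge1$,*

$$
\mathcal R_n(G)\ge\frac{2}{n\,\mathrm{msr}(G)+2}.
$$

*If $n>d$, a deterministic multiple of $\sum_aw_a^*\hat\phi_a$, with $w^*$ as in (3), has maximal risk at most*

$$
\frac{2}{(n-d)\,\vartheta(G)+2}.
$$

For a perfect graph with $n\ge2d$, it follows that $\mathcal R_n(G)=(1+O(d/n))\cdot2/(n\alpha(G))$, whatever the value of $p$.

*Proof.* By (2), the conditional law of $(n-d_a)\hat\phi_a$ given $X_{\{a\}^c}$ is $\chi^2_{n-d_a}$. If $b$ is non-adjacent to $a$, then $\hat\phi_b$ is a function of $X_{\{a\}^c}$ and is therefore independent of $\hat\phi_a$. The covariance matrix of $(\hat\phi_a)$ thus vanishes at non-adjacent pairs, and its diagonal is at most $2/(n-d)$. Raising the diagonal to this value produces $2/(n-d)$ times an element of $\bar{\mathcal E}_G$.

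By (3), the unbiased estimator $\sum_aw_a^*\hat\phi_a$ has variance at most $v=2/((n-d)\vartheta(G))$. After division by $1+v$, its risk is at most $v/(1+v)$, as claimed.

For the lower bound, let $R_0\in\bar{\mathcal E}_G$ have rank $k=\mathrm{msr}(G)$ and nonzero eigenvalues $\lambda_1,\dots,\lambda_k$. Fix $\gamma\in(0,1]$ and consider $\Omega=\tau R_0+\gamma I$ with $\tau>0$, so that $1/\theta=\tau+\gamma$. In an eigenbasis of $R_0$, the coordinates in the kernel are independent of the others and have a law free of $\tau$. They can be discarded. The remaining data $y$ consist of $n$ Gaussian variables of precision $\tau\lambda_i+\gamma$ for each $i\le k$. Denote their density by $f_{\tau,\gamma}$.

Give $\tau$ the gamma prior $\nu$ with shape $s$ and unit rate, and put $m_j(y)=\int(\tau+\gamma)^jf_{\tau,\gamma}(y)\,\nu(d\tau)$. The Bayes risk is

$$
\int\big(m_0-m_1^2/m_2\big)\,dy.
$$

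As $\gamma\to0$, each $m_j(y)$ converges to its value at $\gamma=0$ by dominated convergence. By Fatou's lemma, $\mathcal R_n(G)$ is at least the Bayes risk at $\gamma=0$. There the posterior is a gamma law of shape $s+nk/2$, so the Bayes risk is $1/(s+nk/2+1)$. Letting $s\to0$ completes the proof. ∎

### 3.3 An estimator taking into account the missing edges

To reach $p_*$ on every graph, we use the inner products of residuals at non-adjacent nodes as control variates. For $A\in\mathcal A_G$, define

$$
T_A=\sum_aA_{aa}\hat\phi_a+\frac1n\sum_{a\ne b}A_{ab}\,\hat e_a^\top\hat e_b .
$$

The next result shows that $T_A$ is exactly unbiased. This matters because the target accuracy can be of order $(np)^{-1/2}$, with $p$ much larger than $n$.

**Proposition 3.** *If $n\ge2d$, $R\in\mathcal E_G$ and $A\in\mathcal A_G$, then $\mathbf ET_A=\theta$ and*

$$
\Big\{\mathbf E\big(T_A/\theta-1\big)^2\Big\}^{1/2}\le\sqrt{\frac2n}\,\|A\|_R+\frac{4(d+1)^{3/2}}{n}\,\|A\|_F .
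$$

*Proof.* The variable $n^{-1}\operatorname{tr}(\Xi A\Xi^\top)$ has mean $\operatorname{tr}(AR)=1$ and variance $2\|A\|_R^2/n$. Its difference with $T_A$ is $\sum A_{ab}D_{ab}$, where the sum runs over ordered pairs that are equal or non-adjacent, and

$$
D_{aa}=\xi_a^\top\Big(\frac{I-P_a}{n-d_a}-\frac In\Big)\xi_a,\qquad
D_{ab}=\frac1n\,\xi_a^\top\big\{(I-P_a)(I-P_b)-I\big\}\xi_b\quad(a\neq b).
$$

Each $D_{ab}$ is a function of $X_{N[a]\cup N[b]}$. Moreover, by (2),

$$
\mathbf E\big[D_{ab}\mid X_{\{a\}^c}\big]=\mathbf E\big[D_{ab}\mid X_{\{b\}^c}\big]=0. \tag{4}
$$

For $a=b$, this holds because the matrix in the quadratic form has trace zero. For non-adjacent $a,b$, it holds because $P_a$, $P_b$ and $\xi_b$ are functions of $X_{\{a\}^c}$, and symmetrically with $a$ and $b$ exchanged. In particular, $T_A$ is unbiased.

We next bound the second moments. A direct computation gives

$$
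\mathbf ED_{aa}^2=\frac{2d_a}{n(n-d_a)}\le\frac{4d}{n^2}.
$$

For non-adjacent $a,b$, the vectors $\xi_a$ and $\xi_b$ are independent, standard Gaussian, and jointly independent of $(P_a,P_b)$. Hence

$$
n^2\,\mathbf ED_{ab}^2=\mathbf E\big\|I-(I-P_a)(I-P_b)\big\|_F^2
=n-\mathbf E\operatorname{tr}\big\{(I-P_a)(I-P_b)\big\}\le 2d .
$$

By (4), $\mathbf E[D_{ab}D_{a'b'}]=0$ unless both $a'$ and $b'$ belong to $N[a]\cup N[b]$. Each variable is therefore correlated with at most $4(d+1)^2$ of the variables, itself included. Using $2|xy|\le x^2+y^2$, we obtain

$$
\mathbf E\Big(\sum A_{ab}D_{ab}\Big)^2\le4(d+1)^2\cdot\frac{4d}{n^2}\,\|A\|_F^2 .
$$

Minkowski's inequality completes the proof. ∎

The best $A$ depends on $R$, so we select it on a small part of the sample. Put

$$
\varepsilon=\frac{d^2(d+\log p)}{n},\qquad\eta=\varepsilon^{1/5},\qquad n_0=\lceil\eta n\rceil,\qquad n_1=n-n_0 .
$$

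The estimator $\hat\theta$ is computed as follows.

1. From the first $n_0$ rows, compute the residuals and set $\check R_{ab}=\hat e_a^\top\hat e_b/(\|\hat e_a\|\|\hat e_b\|)$ for each edge.
2. Let $\tilde R\in\bar{\mathcal E}_G$ minimize the maximum of $|\tilde R_{ab}-\check R_{ab}|$ over the edges. Put $\bar R=(\tilde R+\eta I)/(1+\eta)$.
3. Let $\hat A$ minimize $\|A\|_{\bar R}$ over $\mathcal A_G$.
4. Return $\hat\theta=T_{\hat A}$, computed from the remaining $n_1$ rows.

Step 2 is a semidefinite program and step 3 is a least-squares problem. The value of $p_*(G)$ is not needed.

**Proposition 4.** *There are absolute constants $\varepsilon_0,C>0$ such that, for every graph and sample size with $\varepsilon\le\varepsilon_0$, the estimator $\hat\theta$ is unbiased and*

$$
\frac{2\,(1-Cn^{-1/3})}{n\,p_*(G)}\le\mathcal R_n(G)\le\sup_{\theta,R}\mathbf E\big(\hat\theta/\theta-1\big)^2\le\frac{2\,(1+C\varepsilon^{1/5})}{n\,p_*(G)} .
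$$

*The lower bound holds without the condition on $\varepsilon$.*

Before the proof, we note that the loss relative to $2/(np)$ does not require a nearly singular precision matrix. By (1), replacing $R$ by $(R+I)/2$ multiplies $\|H\|^2_{R^{-1}}$ by at most four. Up to this factor, the lower bound therefore arises near a matrix whose smallest eigenvalue is at least $1/2$.

*Proof.* We begin with the lower bound, for which we may assume $n\ge8$. Fix $R\in\mathcal E_G$ and $H\in\mathcal H_G$. Let $\kappa_i$ be the eigenvalues of $R^{-1/2}HR^{-1/2}$, and let $q=\sum_i\kappa_i^2\ge p_*(G)\ge1$. Put $\delta=n^{-1/3}$ and $h=\delta/\sqrt q$.

For $|t|\le h$ we have $|t|\le\delta$ and $|t\kappa_i|\le\delta$. Thus $R+tH$ belongs to the model, with $\theta=1/(1+t)$. The Fisher information in $t$ is

$$
\frac n2\sum_i\frac{\kappa_i^2}{(1+t\kappa_i)^2}\le\frac{nq}{2(1-\delta)^2}.
$$

Apply the van Trees inequality (Gill and Levit, 1995) with the prior density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$, whose information is $\pi^2/h^2$. Since $\theta^{-2}\ge(1-\delta)^2$ and $|d\theta/dt|\ge(1+\delta)^{-2}$, we get

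$$
\mathcal R_n(G)\ge\frac{(1-\delta)^2(1+\delta)^{-4}}{q\,\{n/(2(1-\delta)^2)+\pi^2/\delta^2\}}\ge\frac{2\,(1-Cn^{-1/3})}{nq}.
$$

It remains to let $q$ decrease to $p_*(G)$.

For the upper bound, choose $\varepsilon_0$ small enough that $n_0>d$ and $n_1\ge n/2\ge2d$. On the first subsample, define

$$
\rho=\max_a\Big\|\frac{\hat e_a}{\|\hat e_a\|}-\frac{\xi_a}{\sqrt{n_0}}\Big\|
\le\max_a\frac{2\|P_a\xi_a\|+\big|\|\xi_a\|-\sqrt{n_0}\big|}{\sqrt{n_0}} .
$$

For every edge,

$$
|\check R_{ab}-R_{ab}|\le|\xi_a^\top\xi_b/n_0-R_{ab}|+2\rho+\rho^2 .
$$

Here $\|P_a\xi_a\|^2\sim\chi^2_{d_a}$ and $\|\xi_a\|^2\sim\chi^2_{n_0}$. By polarization, $\xi_a^\top\xi_b$ is a difference of two scaled $\chi^2_{n_0}$ variables. The chi-square tail bounds of Laurent and Massart (2000) and a union bound show that, with probability at least $1-Ce^{-t}$, the maximal error over the edges is at most $C\{(d+\log p+t)/n_0\}^{1/2}$. This uses $d+\log p+t\le n_0$. In the other case the bound is trivial, because the error never exceeds two.

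The matrix $R$ is feasible in step 2, so the maximal entrywise error of $\tilde R$ is at most twice that of $\check R$. Each row of $\tilde R-R$ has at most $d$ nonzero entries. Integrating the tail bound, we find that the operator norm $\Delta$ of $\tilde R-R$ satisfies

$$
\mathbf E\Delta^2\le Cd^2(d+\log p)/n_0\le C\eta^4. \tag{5}
$$

Since $\bar R\in\mathcal E_G$, Proposition 1 gives $\|\hat A\|_{\bar R}^2\le1/p_*(G)$ for every realization of the first subsample. Furthermore,

$$
R\preceq(1+\eta)(1+\Delta/\eta)\,\bar R,\qquad I\preceq(1+\eta)\,\eta^{-1}\bar R .
$$

By (1), these relations bound $\|\hat A\|_R$ and $\|\hat A\|_F$. We apply Proposition 3 conditionally on the first subsample. It shows that $\hat\theta$ is unbiased and, with Minkowski's inequality, that

$$
\big\{\mathbf E(\hat\theta-1)^2\big\}^{1/2}\le\sqrt{\frac{2}{n_1p_*(G)}}\,(1+\eta)\Big\{1+\frac{(\mathbf E\Delta^2)^{1/2}}{\eta}+\frac{3(d+1)^{3/2}}{\eta\sqrt{n_1}}\Big\}.
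$$

The second term in braces is at most $C\eta$ by (5), and the third is at most $C\eta^{3/2}$. As $n/n_1\le1+C\eta$, the proof is complete. ∎

Consider a fixed graph with $n\to\infty$. Averaging $\hat\phi_a$ over a maximum independent set, in the spirit of Besag's coding method, gives a risk equivalent to $2/(n\alpha(G))$. By Propositions 1 and 4, this simple estimator is asymptotically minimax if and only if $\mathrm{msr}(G)=\alpha(G)$.

## 4 Evaluation on families of graphs

### 4.1 Some standard families

The first three simulation models of Balmand and Dalalyan have perfect graphs: a complete graph, a band of half-width two and a star. Their effective dimensions are $1$, $\lceil p/3\rceil$ and $p-1$. These values describe the worst case on each graph, rather than the particular matrices simulated there.

Taking $A=I/p$ in Proposition 1 gives

$$
p_*(G)\ge p^2\Big/\max_{R\in\bar{\mathcal E}_G}\|R\|_F^2 . \tag{6}
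$$

If $G$ has no triangle, the vectors representing the neighbours of a node are orthonormal. Bessel's inequality then gives $\|R\|_F^2\le2p$, as in Balla, Letzter and Sudakov (2020). Thus $p_*\ge p/2$, with equality when $G$ has a perfect matching.

A bounded clique number does not guarantee an effective dimension of order $p$. For every $\delta>0$, the construction of Alon and Szegedy (1999) gives infinitely many graphs with clique number bounded in terms of $\delta$ and $\mathrm{msr}(G)\le p^\delta$. On these graphs, Proposition 2 gives $\mathcal R_n\ge2/(np^\delta+2)$.

For the random graph $G(p,1/2)$, Chen and Zhang (2026, Section 3.1) prove the following with probability tending to one. Every matrix $(\langle x_a,y_b\rangle)$ supported on the edges, with all $\|x_a\|,\|y_b\|\le1$, has squared Frobenius norm at most $Cp\log p$. This applies to $(R-I)/2$. Together with (6) and $\bar\chi=O(p/\log p)$ (Bollobás, 1988), it gives $p_*\asymp p/\log p$ for almost all graphs. Their Lovász number is only of order $\sqrt p$ (Juhász, 1982), so $p_*$ and $\vartheta$ can differ greatly.

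### 4.2 Graphs on which residual variances are insufficient

Let $m$ be a multiple of eight and $p=2^m$. Define $G_m$ on $\{-1,1\}^m$ by declaring two nodes non-adjacent exactly when their Hamming distance is $3m/4$. This graph is connected. Its complement is a familiar example in the study of vector colourings (Karger, Motwani and Sudan, 1998).

**Proposition 5.** *There are absolute constants $c,C>0$ such that, for every such $m$,*

$$
\lim_{n\to\infty}n\,\mathcal R_n(G_m)\le\frac{C}{\log p},
$$

*whereas every sequence of estimators $\tilde\theta_n$ that are functions of $(\hat\phi_a)_{a\in[p]}$ satisfies*

$$
\liminf_{n\to\infty}\ n\sup_{\theta,R}\mathbf E\big(\tilde\theta_n/\theta-1\big)^2\ge c .
$$

*Proof.* Frankl and Rödl (1987) proved that a subset of the cube avoiding the even distance $3m/4$ has at most $(2-c_0)^m$ elements, for an absolute constant $c_0>0$. These subsets are the cliques of $G_m$, so $\log\bar\chi(G_m)\ge cm$. The first claim follows from Propositions 1 and 4.

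For the second, the vectors $u_x=(1/\sqrt3,\ \sqrt{2/(3m)}\,x)$ form an orthonormal representation. Let $R_0$ be their Gram matrix and fix $R=(R_0+I)/2$. Then $R\succeq\mathbf 1\mathbf 1^\top/6$. By the Schur product theorem, $R\circ R\succeq\mathbf 1\mathbf 1^\top/36$, and hence

$$
\mathbf 1^\top(R\circ R)^{-1}\mathbf 1\le36. \tag{7}
$$

Put $S_n=X^\top X/n$. Up to the factor $n/(n-d_a)$, the statistic $\hat\phi_a$ equals $\Psi_a(S_n)$, where

$$
\Psi_a(S)=\min\{\beta^\top S\beta:\ \beta_a=1,\ \operatorname{supp}\beta\subset N[a]\}.
$$

The map $\Psi$ is smooth near $R^{-1}$ and takes the value $\mathbf 1$ there. Its derivative at that point is $E\mapsto((RER)_{aa})_a$, which is onto.

For $\theta=1$, Stirling's formula shows that the density of $\sqrt n(S_n-R^{-1})$ converges locally uniformly to a Gaussian density. Complete $\log\Psi$ to a local diffeomorphism, change variables, and apply Scheffé's lemma. It follows that $\sqrt n(\log\hat\phi_a)_a$ converges in total variation to $\mathcal N(0,2R\circ R)$. By scale equivariance, the limit under $\theta=\exp\{1/(6\sqrt n)\}$ is $\mathcal N(\mathbf 1/6,\,2R\circ R)$.

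By (7), the Kullback–Leibler divergence between these limits is at most $1/4$. Their total variation distance is therefore below $1/2$. Le Cam's two-point inequality gives the result. ∎

### 4.3 Graphs on which no estimator helps

Since $\vartheta(G)\ge\alpha(G)\ge p/(d+1)$, Proposition 2 shows that the risk tends to zero as $p\to\infty$ for any fixed $n>d$. The next result shows that this condition on the degree is nearly necessary over all graphs.

**Proposition 6.** *Suppose that the nodes of $G$ can be partitioned into cliques whose sizes $k$ all satisfy $k>n$ and $\binom{k-n}{2}\ge n$. This holds if all sizes are at least $n+\sqrt{2n}+1$. Then $\mathcal R_n(G)=1$, which is the risk of the estimator $\hat\theta=0$.*

The condition can be written $(k-n)^2\ge k+n$, which is the bound of Ledermann (1937) in factor analysis. The proof uses an open set of subspaces that are kernels of correlation matrices. Such subspaces were studied by Saunderson et al. (2012).

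*Proof.* Consider one clique and put $r=k-n$. For $Y\in\mathbb R^{r\times n}$, let $V=[I_r,Y]$ have columns $v_1,\dots,v_k$. Choose $Y_0$ whose columns are $n$ distinct vectors of the form $(e_i+e_j)/\sqrt2$, where $i<j$ and $(e_i)$ is the canonical basis of $\mathbb R^r$.

At $Y=Y_0$, the $v_a$ are unit vectors and the matrices $v_av_a^\top$ are linearly independent. The linear map $Q\mapsto(v_a^\top Qv_a)_a$ on symmetric matrices is therefore onto, and it has a continuous right inverse for $Y$ near $Y_0$. Consequently, for $(Y,s)$ near $(Y_0,0)$ there is a continuous positive definite $Q(Y,s)$ such that

$$
v_a^\top Q(Y,s)\,v_a=1-s\,\mathbb 1(a>r),\qquad a=1,\dots,k.
$$

Given $\theta$, and for $\gamma>0$ small enough, set

$$
\Omega=\theta^{-1}V^\top Q(Y,\theta\gamma)V+\gamma\operatorname{diag}(0_r,\mathbf 1_n).
$$

This matrix is positive definite and has constant diagonal $1/\theta$. We draw $Y$ from a continuous density $g$ supported in a small ball around $Y_0$.

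Split the data of the clique as $X=[X',X'']$, where $X''$ has size $n\times n$. From the form of $\Omega$, the matrix $U=\sqrt\gamma\,X''$ has i.i.d. standard Gaussian entries and is independent of $Y$. Given $(U,Y)$, the rows of $Z=X'+X''Y^\top$ are i.i.d. $\mathcal N_r(0,\theta Q(Y,\theta\gamma)^{-1})$. The data are in one-to-one correspondence with $(U,Y')$, by a map that does not involve $\theta$, where

$$
Y'=-(X''^{-1}X')^\top=Y-\sqrt\gamma\,(U^{-1}Z)^\top .
$$

Given $U$, the density of $Y'$ at $y$ is thus

$$
\int g(y-\sqrt\gamma\,w)\ \varphi_{U,\,y-\sqrt\gamma w,\,\gamma}(w)\,dw .
$$

Here $\varphi_{U,Y,\gamma}$ is a nondegenerate centred Gaussian density that depends continuously on $(Y,\gamma)$, including at $\gamma=0$. By Fatou's lemma, the lower limit of the integral as $\gamma\to0$ is at least $g(y)$. By Scheffé's argument, the law of $(U,Y')$ converges in total variation to that of $(U,Y)$. This limit does not depend on $\theta$.

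Use this construction independently on all cliques, with zero entries between cliques. Fix $L>1$ and an integer $J$, and take $\theta_j=L^{2j}$ for $j=1,\dots,J$. The corresponding mixture densities $f_j$ of the data satisfy $\int\min_jf_j\to1$ as $\gamma\to0$. For every real $t$, the inequality $(t/\theta_j-1)^2\ge(1-1/L)^2$ holds for all but at most one $j$. Averaging the risks over $j$ gives

$$
\mathcal R_n(G)\ge(1-1/J)(1-1/L)^2 .
$$

Letting $J$ and $L$ tend to infinity proves the claim. ∎

Joining cliques of size $d$ in a chain gives arbitrarily large connected graphs of maximal degree $d$. For $d\ge n+\sqrt{2n}+1$, their minimax risk is one, although SML with known $B$ has risk $2/(np)$. For $d<n$, every graph has minimax risk at most $2(d+1)/((n-d)p)$.

## 5 Conclusion

With a known graph and exact ratios of the conditional variances, the gain available from symmetry is $p_*(G)$ rather than $p$, provided that $d^2(d+\log p)=o(n)$. Under this condition the constant is sharp. No improvement in estimating the regression coefficients can overcome the lower bounds. They also apply, without known ratios, to any weighted mean of the $\phi_a$, since our model is a submodel of that problem.

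Three questions remain open. We do not know whether Proposition 4 holds for all graphs under the sole condition $d=o(n)$, as it does for perfect graphs. We have not located the transition in the window between $d=n$ and $d\approx n+\sqrt{2n}$. Finally, we do not know whether the logarithmic loss of the residual variances in Proposition 5 can be made polynomial in $p$.
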